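# A SHORT PROOF OF SUBGROUP IDENTIFICATION FOR A FIXED PANEL OF LONGITUDINAL BINARY RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pairwise penalization clusters subjects by shrinking the differences between their regression coefficients. For longitudinal binary data on a fixed number of subjects, Zhu, Tang and Qu (2021) state that a local minimizer of the penalized quasi-likelihood identifies the true subgroups. We give a short proof that applies one inequality in two directions. It assumes their information and separation conditions, together with local bounds on the derivative of the score. For their objective function, we prove identification when coefficients are compared up to a suitable tolerance, with their convergence rate holding in probability. When coefficients must be exactly equal, a counterexample shows that their tuning conditions are insufficient, and we prove identification after reweighting the penalty.

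*Key words and phrases:* Directional derivative, generalized estimating equations, minimax concave penalty, pairwise fusion, subgroup identification.

## 1. Introduction

Subjects in a longitudinal study often respond differently to the same covariate, and one would like to find the groups that respond alike. For binary outcomes, Zhu, Tang and Qu (2021), hereafter ZTQ, combine a quasi-likelihood with the minimax concave penalty (MCP; Zhang (2010)) on all pairwise differences of individual effects. Their Theorem 1 states that, as the number of repeated measurements grows, some local minimizer near the true parameter recovers the subgroups with probability tending to one.

The standard proof for concave pairwise fusion is due to Ma and Huang (2017) and Ma, Huang and Zhang (2016), who study linear models with a growing number of subjects. They first derive a rate for the oracle estimator, which knows the subgroups. They then show that it is optimal among nearby parameters with the true subgroup structure. Finally, they compare an arbitrary nearby parameter with its groupwise average.

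We instead minimize the objective over a small ellipsoid and bound one directional derivative at the minimizer. The direction toward the true parameter gives existence, the rate, and identification up to a tolerance. The direction that collapses each subgroup gives exact fusion when the penalty is strong enough. No oracle estimator, dual certificate, or consistency theorem for estimating equations is needed. Beyond the assumptions, the only probabilistic input is one second moment.

The ingredients have precedents. Testing a first-order condition against the truth, with the curvature of the loss absorbing the concavity of the penalty, is the method of Loh and Wainwright (2015). Fan and Li (2001) prove a rate first and then obtain exact zeros because the slope of the penalty dominates the score. Moving toward the subgroup subspace comes from Ma and Huang (2017), and the normalization of the score comes from Xie and Yang (2003). Passing from a rate to memberships by the triangle inequality is standard; see Zhu and Qu (2018). Our contribution is to obtain both the rate and the fusion from the single inequality (S.2), and to determine which readings of the theorem are true.

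Three points delimit the result.

1. The main text of ZTQ does not specify how memberships are read from the estimate. Theorem 1 below treats their objective and tuning conditions with a positive tolerance. With zero tolerance, the assertion fails even for independent Bernoulli data. Theorem 2 proves it with a reweighted penalty.
2. Their localization in an ellipsoid of constant radius must be understood in the usual $O_p(1)$ sense. In the same example, no fixed radius works with probability tending to one.
3. Their regularity conditions (A1–A2) and their proof are in an online supplement that was not available to us. We state our own regularity conditions, (L) and (U), and do not claim that they coincide with theirs. For bounded covariates and working independence, both follow from ZTQ's condition (C1), so nothing further is assumed in that case.

Section 2 fixes the model, and Section 3 states the theorems. Section 4 gives two examples, and Section 5 is a brief discussion. The theorems are proved in the Supplementary Material, which is included below.

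## 2. The Subject-Wise Model

There are $N$ independent subjects, with $N$ fixed. Subject $i$ has binary responses $Y_i=(y_{i1},\dots,y_{in})^T$ and nonrandom covariates, with means

$$\mu_{ij}(\theta)=h(X_{ij}\beta_i+Z_{ij}\alpha),\qquad h(t)=\frac{1}{1+e^{-t}}.$$

Here $\beta_i\in\mathbb R^p$, $\alpha\in\mathbb R^q$, and $\theta=(\beta_1^T,\dots,\beta_N^T,\alpha^T)^T$ has fixed dimension $d=Np+q$. The true value is $\theta^0$. With $A_i(\theta)=\operatorname{diag}\{\mu_{ij}(\theta)(1-\mu_{ij}(\theta))\}$, the covariance matrix of $Y_i$ is $A_i(\theta^0)^{1/2}R^0A_i(\theta^0)^{1/2}$, where $R^0$ is a correlation matrix.

Write $i\sim j$ if $\beta_i^0=\beta_j^0$, and let $\mathcal G^0$ be the resulting partition. Define

$$\Theta^{\mathcal G}=\{\theta:\beta_i=\beta_j\text{ whenever }i\sim j\},\qquad \Delta=\min_{i\not\sim j}\|\beta_i^0-\beta_j^0\|,$$

with $\Delta=\infty$ if there is only one subgroup. Norms are Euclidean for vectors and spectral for matrices. All limits are as $n\to\infty$, and $s_n\gg t_n$ means $s_n/t_n\to\infty$.

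## 3. Methodology and Theory

### 3.1. The pairwise grouping objective

Let $R$ be a nonrandom positive definite working correlation matrix. Put $V_i=A_i^{1/2}RA_i^{1/2}$ and $D_i=\partial\mu_i/\partial\theta^T$. The quasi-likelihood score is

$$g(\theta)=\sum_{i=1}^N D_i(\theta)^TV_i(\theta)^{-1}\{Y_i-\mu_i(\theta)\}.$$

Following ZTQ, we take as given a negative quasi-loglikelihood $l$ with $\nabla l=-g$. Remark 2 covers the case in which no such function exists.

For a fixed $\tau>0$ and a tuning parameter $\lambda>0$ that may depend on $n$, the MCP is defined by

$$P_\tau(0)=0,\qquad P_\tau'(t)=(\lambda-t/\tau)_+\quad(t\ge0).$$

Given a weight $w=w_n>0$, consider

$$Q_w(\theta)=l(\theta)+w\sum_{i<j}P_\tau(\|\beta_i-\beta_j\|).\tag{3.1}$$

The objective of ZTQ is $Q_1$.

For an estimate $\hat\theta$ and a tolerance $\delta\ge0$, the rule $\hat{\mathcal G}_\delta$ places $i$ and $j$ together when $\|\hat\beta_i-\hat\beta_j\|\le\delta$. We write $\hat{\mathcal G}_\delta=\mathcal G^0$ if this happens exactly for the pairs $i\sim j$.

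### 3.2. Theoretical properties

Let $\tau_n=\lambda_{\max}(R^{-1}R^0)$, and define

$$C_n=\sum_{i=1}^ND_i(\theta^0)^TV_i(\theta^0)^{-1}D_i(\theta^0),\qquad B_n(r)=\{\theta:\tau_n^{-1/2}\|C_n^{1/2}(\theta-\theta^0)\|\le r\}.$$

The scales of the estimation error and of the score are, respectively,

$$a_n=\{\tau_n/\lambda_{\min}(C_n)\}^{1/2},\qquad b_n=\{\tau_n\lambda_{\max}(C_n)\}^{1/2}.$$

In this notation, the two conditions of ZTQ are:

**(C1)** $a_n\to0$.

**(C2)** $\Delta\ge\tau\lambda$ and $\lambda\gg a_n$.

Our regularity conditions are of the type used by Xie and Yang (2003). They concern the normalized derivative $J_n(\theta)=-C_n^{-1/2}\{\partial g(\theta)/\partial\theta^T\}C_n^{-1/2}$.

**(L)** There is a constant $c>0$ such that, for every $r>0$,

$$P\{x^TJ_n(\theta)x\ge c\|x\|^2\text{ for all }x\in\mathbb R^d,\ \theta\in B_n(r)\}\to1.$$

**(U)** For every $r>0$, $\sup_{\theta\in B_n(r)}\|J_n(\theta)\|=O_p(1)$.

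**Theorem 1.** *Assume (C1), (C2) and (L), and let $w=1$. There is a sequence $\hat\theta$ with the following properties.*

*(i) With probability tending to one, $\hat\theta$ is a local minimizer of $Q_w$. Moreover, for every $r>0$,*

$$\limsup_{n\to\infty} P\{\hat\theta\notin B_n(r)\}\le\frac{4d}{c^2r^2}.$$

*(ii) $P(\hat{\mathcal G}_\delta=\mathcal G^0)\to1$ whenever $a_n\ll\delta\le\Delta/2$. In particular, this holds for $\delta=\tau\lambda/2$.*

Theorem 1 allows equality in $\Delta\ge\tau\lambda$, unbounded $\tau_n$, and eigenvalues of $C_n$ of different orders. Part (ii) rests only on the accuracy of $\hat\theta$. To make the estimates within a subgroup coincide, the penalty must also dominate the score.

**Theorem 2.** *Assume (C1), (C2), (L) and (U). Suppose that $w\lambda\gg b_n$ and that one of the following holds:*

**(W1)** *$wN/\tau\le c\,\lambda_{\min}(C_n)/2$ for all large $n$;*

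**(W2)** *$\Delta-\tau\lambda\gg a_n$.*

*Then there is a sequence $\hat\theta$ that satisfies (i) and (ii) for $Q_w$, and for which $P(\hat{\mathcal G}_0=\mathcal G^0)\to1$.*

**Remark 1.** Theorem 2 needs no more separation than Theorem 1. If $\lambda$ satisfies (C2), then $\lambda/2$ satisfies both (C2) and (W2), and any $w\ge b_n/a_n$ is large enough. When all eigenvalues of $C_n$ are of order $n$, one can take $w=n$, which amounts to dividing the loss by $n$.

**Remark 2.** For a nondiagonal $R$, the score need not be a gradient, and then (3.1) is undefined. Both theorems remain true with "local minimizer" replaced by "solution of the penalized estimating equation." Section S2 gives the definition and the proof.

## 4. Examples

### 4.1. Example 1: bounded covariates

Let $R=I$, with $R^0$ arbitrary. Write the linear predictor as $U_{ij}\theta$, and suppose that $\|U_{ij}\|\le M$ for a constant $M$. Then

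$$-\partial g(\theta)/\partial\theta^T=\sum_{i,j}h'(U_{ij}\theta)U_{ij}^TU_{ij},$$

and this matrix equals $C_n$ at $\theta^0$. On $B_n(r)$ we have $|U_{ij}(\theta-\theta^0)|\le Mra_n$. Because $|(\log h')'|=|1-2h|\le1$, the eigenvalues of the symmetric matrix $J_n(\theta)$ lie in $[e^{-Mra_n},e^{Mra_n}]$. Hence (C1) implies both (L) and (U).

### 4.2. Example 2: three subjects in two subgroups

Take $N=3$, $p=1$, $X_{ij}=1$, no shared covariate, and $\beta^0=(0,0,1)^T$. Let all responses be independent, let $R=I$, and let $n^{-1/2}\ll\lambda\le1/\tau$. Then

$$\tau_n=1,\qquad C_n=n\operatorname{diag}\{1/4,\,1/4,\,h'(1)\},\qquad b_n=\sqrt n/2.$$

Conditions (C1) and (C2) hold, and so do (L) and (U) by Example 1.

**Proposition 1.** *In this example, the following hold.*

*(a) Let $\pi_n$ be the probability that $Q_w$ has a local minimizer with $\hat\beta_1=\hat\beta_2$. If $w=1$, then $\pi_n\to0$. For general $w$, $\pi_n\to1$ requires $w\lambda\gg b_n$.*

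*(b) For each fixed $r$, the probability that $B_n(r)$ contains a local minimizer of $Q_1$ has upper limit less than one.*

*(c) If $w=n$, $\lambda=1/\tau$ and $\tau<8$, the probability that $Q_w$ has a local minimizer with $\hat{\mathcal G}_0=\mathcal G^0$ has upper limit at most $1/2$.*

Part (a) shows that Theorem 1 cannot be extended to $\delta=0$, and that the order of $w\lambda$ in Theorem 2 cannot be lowered in general. Part (b) explains the form of Theorem 1(i). Part (c) shows that the requirement "(W1) or (W2)" cannot simply be deleted.

## 5. Discussion

The proof uses two features of the penalty near the truth. Within a subgroup, its slope is at least $\lambda/2$. Between subgroups, its slope is at most proportional to the estimation error.

The argument also separates two roles of the tuning parameter. The width $\tau\lambda$ of the penalized range is compared with the estimation error $a_n$, whereas the slope $w\lambda$ is compared with the score scale $b_n$. Condition (C2) makes only the first comparison, and exact fusion needs the second.

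As in ZTQ's Theorem 1, the results concern a fixed number of subjects and assert the existence of a suitable local minimizer. They do not show that a particular algorithm finds it.

## Supplementary Material

### S1. Proof of Theorems 1 and 2

For $z\in\mathbb R^d$, let $z_i$ be the block belonging to subject $i$, and put $z_{ij}=z_i-z_j$. Throughout, $n$ is sufficiently large.

**Setup.** By the definition of $\tau_n$, we have $R^0\preceq\tau_nR$. Comparing diagonals gives $\tau_n\ge1$. Hence (C1) forces $\lambda_{\min}(C_n)\to\infty$, and $w=1$ satisfies (W1). We can therefore treat both theorems together. Set $\kappa=wN/\tau$ in case (W1) and $\kappa=0$ in case (W2). In either case, $\kappa\le c\lambda_{\min}(C_n)/2$.

The score $g(\theta^0)$ has mean zero and covariance

$$\sum_iD_i^TA_i^{-1/2}R^{-1}R^0R^{-1}A_i^{-1/2}D_i\preceq\tau_nC_n.$$

Thus $\xi=(\tau_nC_n)^{-1/2}g(\theta^0)$ satisfies $E\|\xi\|^2\le d$.

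Choose $r_n\to\infty$ so slowly that the event in (L) with $r=r_n$ still has probability tending to one, that $2r_na_n\le\tau\lambda/2$, and, in case (W2), that $2r_na_n\le\Delta-\tau\lambda$. We work on the intersection of that event with $\{2\|\xi\|<cr_n\}$. This intersection has probability tending to one.

Let $\hat\theta$ minimize $Q_w$ over the compact convex set $B_n(r_n)$. The data take finitely many values, so any selection is measurable. Put

$$u=\hat\theta-\theta^0,\qquad x=\tau_n^{-1/2}C_n^{1/2}u,\qquad \bar J=\int_0^1J_n(\theta^0+su)\,ds.$$

Then $\|u\|\le a_n\|x\|$ and $\|u_{ij}\|\le2r_na_n$. The fundamental theorem of calculus gives

$$g(\hat\theta)=(\tau_nC_n)^{1/2}(\xi-\bar Jx).\tag{S.1}$$

**The inequality.** Let $S=\sum_{i<j,\ i\sim j}\|\hat\theta_{ij}\|$. We claim that if $\hat\theta-v\in\Theta^{\mathcal G}$, and $\hat\theta-sv\in B_n(r_n)$ for small $s>0$, then

$$\frac{w\lambda}{2}\,S\ \le\ g(\hat\theta)^Tv+\kappa\|u\|\,\|v\|.\tag{S.2}$$

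The right derivative of $Q_w(\hat\theta-sv)$ at $s=0$ exists, because $P_\tau$ is continuously differentiable on $[0,\infty)$ and norms are convex. It is nonnegative by minimality. The loss contributes $g(\hat\theta)^Tv$, and the pairs contribute as follows.

- If $i\sim j$, then $v_{ij}=\hat\theta_{ij}=u_{ij}$, so the distance along the path is $(1-s)\|\hat\theta_{ij}\|$. Since $\|u_{ij}\|\le\tau\lambda/2$, the slope of $P_\tau$ is at least $\lambda/2$. These pairs contribute at most $-w\lambda S/2$ in total.

- If $i\not\sim j$, the distance starts at $\|\hat\theta_{ij}\|\ge\Delta-\|u_{ij}\|$ and changes at rate at most $\|v_{ij}\|$. The pair contributes at most
$$\frac w\tau\,(\tau\lambda-\Delta+\|u_{ij}\|)_+\|v_{ij}\|.$$
This is zero in case (W2), and is always at most $(w/\tau)\|u_{ij}\|\|v_{ij}\|$ by (C2). For every $z$,
$$\sum_{i<j}\|z_{ij}\|^2=N\sum_i\|z_i\|^2-\Big\|\sum_iz_i\Big\|^2\le N\|z\|^2.$$
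By the Cauchy–Schwarz inequality, these pairs contribute at most $\kappa\|u\|\|v\|$ in total.

Adding the contributions proves (S.2).

**First direction: toward the truth.** Take $v=u$. By (S.1), (L), and the bound $\kappa a_n^2\le c\tau_n/2$, inequality (S.2) gives

$$0\le\tau_n(\xi-\bar Jx)^Tx+\kappa a_n^2\|x\|^2\le\tau_n\Big(\|\xi\|\|x\|-\frac c2\|x\|^2\Big).$$

Hence $\|x\|\le2\|\xi\|/c<r_n$. So $\hat\theta$ is interior to $B_n(r_n)$ and is a local minimizer of $Q_w$. Markov's inequality for $\|\xi\|^2$ completes (i).

It follows that $\max_{i<j}\|u_{ij}\|=O_p(a_n)$, which is less than $\delta$ with probability tending to one. Every true distance is either zero or at least $2\delta$, so (ii) follows from the triangle inequality. This proves Theorem 1.

**Second direction: collapsing the subgroups.** Now assume also (U) and $w\lambda\gg b_n$. Let $m(i)$ be the smallest index in the true subgroup of $i$. Take $v_i=\hat\beta_i-\hat\beta_{m(i)}$, with zero $\alpha$-block. Then $\hat\theta-v\in\Theta^{\mathcal G}$ and $\|v\|\le\sum_i\|v_i\|\le S$. Because $\hat\theta$ is interior, (S.2) applies. With (S.1) and $\kappa a_n\le cb_n/2$, it yields

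$$\frac{w\lambda}2\,S\le\big(\|g(\hat\theta)\|+\kappa\|u\|\big)S\le b_n\Big(\|\xi\|+\|\bar J\|\|x\|+\frac c2\|x\|\Big)S.$$

Since $\|x\|=O_p(1)$, condition (U) gives $\|\bar J\|=O_p(1)$. The coefficient of $S$ on the right is therefore $O_p(b_n)=o_p(w\lambda)$, which forces $S=0$ with probability tending to one. Different subgroups remain apart by (ii). This proves Theorem 2. ∎

### S2. Proof of Remark 2

Let $\Pi$ be the weighted penalty in (3.1), and let $\Pi'(\theta;z)$ be its one-sided derivative in the direction $z$. We say that $\hat\theta$ solves the penalized estimating equation $g(\theta)\in\partial\Pi(\theta)$ if $g(\hat\theta)^Tz\le\Pi'(\hat\theta;z)$ for all $z\in\mathbb R^d$.

The function $P_\tau(t)+t^2/(2\tau)$ has derivative $\max(\lambda,t/\tau)$, so it is increasing and convex. Hence $\Pi+\Psi$ is convex, where $\Psi(\theta)=\frac{w}{2\tau}\sum_{i<j}\|\theta_{ij}\|^2$. Proximal maps of closed proper convex functions are nonexpansive, so

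$$\theta\mapsto\operatorname*{argmin}_{z\in B_n(r_n)}\Big\{\Pi(z)+\Psi(z)+\tfrac12\|z-\theta-g(\theta)-\nabla\Psi(\theta)\|^2\Big\}$$

is a continuous map of the compact convex set $B_n(r_n)$ into itself. By Brouwer's theorem, it has a fixed point $\hat\theta$. The first-order condition at that point reads

$$g(\hat\theta)^T(z-\hat\theta)\le\Pi'(\hat\theta;z-\hat\theta)\qquad\text{for all }z\in B_n(r_n).$$

This is the only consequence of minimality used to prove (S.2), so the estimates of Section S1 apply unchanged. Once $\hat\theta$ is interior, the inequality holds in every direction, as required. ∎

### S3. Proof of Proposition 1

Let $T_i=\sum_jy_{ij}$, so that $g_i(\theta)=T_i-nh(\beta_i)$. The penalty is $2w\lambda$-Lipschitz in each coordinate. Every local minimizer therefore satisfies

$$|T_i-nh(\hat\beta_i)|\le2w\lambda,\qquad i=1,2,3.\tag{S.3}$$

(a) If $\hat\beta_1=\hat\beta_2$, then (S.3) gives $|T_1-T_2|\le4w\lambda$. Hence $\pi_n\le P(|T_1-T_2|\le4w\lambda)$. Both claims follow because $(T_1-T_2)/\sqrt{n/2}$ converges in distribution to $N(0,1)$ and $\lambda\le1/\tau$.

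(b) If $\hat\theta\in B_n(r)$, then $|\hat\beta_1|\le2r/\sqrt n$. Since $h'\le1/4$, inequality (S.3) gives $|T_1-n/2|\le r\sqrt n/2+2\lambda$. The probability of this event tends to $P\{|N(0,1)|\le r\}<1$.

(c) Consider a local minimizer with $\hat\beta_1=\hat\beta_2\ne\hat\beta_3$. If $|\hat\beta_3-\hat\beta_1|<1$, the second derivative of $Q_w$ in $\beta_3$ is at most $n/4-2n/\tau<0$, which is impossible. Thus $|\hat\beta_3-\hat\beta_1|\ge1$, and the two between-group penalties have zero derivative. Differentiating along $(1,1,0)$ and $(0,0,1)$ gives

$$\hat\beta_3-\hat\beta_1=h^{-1}\Big(\frac{T_3}{n}\Big)-h^{-1}\Big(\frac{T_1+T_2}{2n}\Big).$$

By the delta method, the right side, centered at one and multiplied by $\sqrt n$, has a nondegenerate normal limit with mean zero. The probability that the right side has absolute value at least one therefore tends to $1/2$. ∎
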